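# Bi-objective clustering and the K-spatial-medians: a lower bound of sharp order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global minimisers of the scalarised bi-objective clustering problem of Valkonen and Kärkkäinen are compared with the best division of the data into clusters of equal size, for complete and unweighted data. With $n$ vertices and $s$ prototypes in $\mathbb R^m$, and the scalarisation weight $n/(2s)$, their K-spatial-median cost is shown to be at most $O(\sqrt{\min\{m,\log s\}})$ times the cost of that division. For all sufficiently large $m$ and $s$, a data set is constructed on which every global minimiser, for every weight, loses a factor of this order. The weights that admit any finite guarantee are also determined.

**Keywords:** clustering, multiobjective, multisource Weber problem, energy distance, support points, approximation ratio

**Mathematics subject classification:** 90C26, 90B85, 62H30

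## 1 Introduction

We study how well vertices $a_1,\dots,a_n\in\mathbb R^m$ can be clustered by solving

$$\min_{\bar p}\ \sum_{i=1}^s\sum_{j=1}^n\|p_i-a_j\|-\lambda\sum_{i=1}^s\sum_{k=1}^s\|p_i-p_k\| \tag{1}$$

for $s\ge2$ prototypes $\bar p=(p_1,\dots,p_s)$, a weight $\lambda\ge0$, and the Euclidean norm. The vertices need not be distinct.

This is the scalarised bi-objective formulation of Valkonen and Kärkkäinen [14, Section 3.2], in the case of complete data with unit weights. They prove that its level sets are bounded for $\lambda<n/(2(s-1))$, and apply their perturbed Weiszfeld method to it. In their experiments, the solutions pass near the K-spatial-medians as $\lambda$ grows, and they give a heuristic reason for this when the clusters are tight [14, Section 5]. Our purpose is to determine how far this observation can be turned into a theorem.

We measure a solution by its K-spatial-median cost

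$$\mathrm{KM}(\bar p)\triangleq\frac sn\sum_{j=1}^n\min_i\|a_j-p_i\|.$$

Problem (1) can ignore a small cluster however distant it is (Example 1). The appropriate benchmark is therefore $\mathrm{BM}^*$, the least cost of a *balanced* clustering, in which every prototype receives the same share of the data. Let

$$\kappa\triangleq\sqrt{\min\{m+4,\ \pi\log(4s)\}}.$$

Our main result, Theorem 2, is a lower bound. For all sufficiently large $m$ and $s$, there is a data set on which every global minimiser of (1), for every $\lambda$, has $\mathrm{KM}(\bar p)\ge\kappa\,\mathrm{BM}^*/720>0$. Thus no tuning of the weight, even with knowledge of the data, gives a factor bounded by an absolute constant.

The order $\kappa$ is exact. By Theorem 1, global minimisers for $\lambda=n/(2s)$ always have $\mathrm{KM}(\bar p)\le8\kappa\,\mathrm{BM}^*$. More generally, minimisers exist and satisfy a finite guarantee of this kind, over all data sets, precisely when

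$$\Big|\frac{2s\lambda}{n}-1\Big|<\frac1{s-1}. \tag{2}$$

The upper end of this interval is the level set bound of [14].

For $\lambda=n/(2s)$, problem (1) minimises the energy distance [12] between the prototypes and the data. It is used in this form for dithering [13], and its solutions are the *support points* of Mak and Joseph [10]. Consistency as $s\to\infty$ is proved in [6, 10], and integration error bounds in [10]. Li [9] shows that support points can leave a convex set containing the data. On bounded sets, the transportation distance is controlled by a dimension-dependent power of the energy distance [7]. These results do not bound the clustering cost by a multiple of the optimum for the given data, and we know of no earlier determination of this factor.

Several of our tools have predecessors. Lemma 2 is a one-sided, multiscale variant of the energy bounds for separated points of Alexander [2], Ball [3], and Narcowich and Ward [11]. Drawing one random point from each cell of a partition goes back at least to [1]. The combination of linear codes with Fourier analysis on the cube is borrowed from the non-embeddability theorems of Khot and Naor [8].

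We proceed as follows. Section 2 rewrites (1) as an energy problem and proves the basic estimates. Section 3 contains the upper bounds and the role of (2). The lower bound is constructed in Section 4, and Section 5 discusses its scope. A matching estimate, used only for a secondary claim of Theorem 1, is proved in Appendix A.

## 2 The bi-objective problem as an energy problem

All measures on $\mathbb R^m$ below have finite support. A signed measure is *neutral* if its total mass is zero. A *configuration* is a sum of unit point masses, with repetitions allowed. Logarithms are natural unless a base is shown.

We represent the data and the prototypes by two measures of mass $s$,

$$\mu\triangleq\frac sn\sum_{j=1}^n\delta_{a_j}\quad\text{and}\quad\nu\triangleq\sum_{i=1}^s\delta_{p_i}.$$

Then $\mathrm{KM}(\bar p)=\int\operatorname{dist}(y,\operatorname{supp}\nu)\,d\mu(y)$. The balanced cost and its optimum are

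$$\mathrm{BM}(\bar p)\triangleq\min\sum_{i=1}^s\int\|y-p_i\|\,d\mu_i(y)\quad\text{and}\quad\mathrm{BM}^*\triangleq\min_{\bar p}\mathrm{BM}(\bar p),$$

where the first minimum is over probability measures $\mu_1,\dots,\mu_s$ with sum $\mu$. Clearly $\mathrm{KM}\le\mathrm{BM}$. If $s$ divides $n$, integrality of the transportation problem shows that partitions into clusters of $n/s$ vertices suffice.

Define

$$\langle\sigma,\tau\rangle\triangleq-\iint\|x-y\|\,d\sigma(x)\,d\tau(y)\quad\text{and}\quad Q(\sigma)\triangleq\langle\sigma,\sigma\rangle,$$

as well as $\theta\triangleq2s\lambda/n$ and $\gamma\triangleq(s-1)|\theta-1|$. Condition (2) then reads $\gamma<1$. After multiplication by $2s/n$, the objective of (1) becomes

$$J(\nu)\triangleq\theta Q(\nu)-2\langle\nu,\mu\rangle=Q(\nu-\mu)+(\theta-1)Q(\nu)-Q(\mu). \tag{3}$$

If $\|p_1\|\to\infty$ with the other prototypes fixed, then $J=2(s-\theta(s-1))\|p_1\|+O(1)$. A global minimiser can therefore exist only if

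$$\theta\le s/(s-1). \tag{4}$$

### 2.1 Half-spaces

Parametrise half-spaces as $H=\{x\mid g^Tx>u\}$. Let $dH$ be $\sqrt{\pi/2}$ times the product of the standard Gaussian law of $g\in\mathbb R^m$ and the Lebesgue measure of $u\in\mathbb R$. The half-spaces containing exactly one of $x$ and $y$ have measure $\sqrt{\pi/2}\,\mathbb E|g^T(x-y)|=\|x-y\|$. Hence

$$\langle\sigma,\tau\rangle=-\int\big(\sigma(H)\tau(H^c)+\sigma(H^c)\tau(H)\big)\,dH. \tag{5}$$

The next lemma collects three consequences. The second uses the integrality argument familiar from hypermetric inequalities [5].

**Lemma 1.**

*i) If $\sigma$ is neutral, then $Q(\sigma)=2\int\sigma(H)^2\,dH$, which is positive unless $\sigma=0$. Thus $\langle\cdot,\cdot\rangle$ is an inner product on neutral measures.*

*ii) If $\nu$ and $\nu'$ are configurations of mass $s$, then $|Q(\nu)-Q(\nu')|\le(s-1)Q(\nu-\nu')$.*

*iii) If $\sigma$ is neutral and supported on at most $2s$ points of norm at most $L$, then $|\langle\sigma,\delta_y\rangle|\le\sqrt{2L\kappa\,Q(\sigma)}$ for every $y\in\mathbb R^m$.*

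*Proof.* The formula in (i) is (5) with $\sigma(H^c)=-\sigma(H)$. For almost every $g$, the function $g^Tx$ is injective on the support of $\sigma$. Hence $\sigma(H)=0$ almost everywhere only if $\sigma=0$.

For (ii), write $k=\nu(H)$ and $k'=\nu'(H)$. By (5), $Q(\nu)=-2\int k(s-k)\,dH$. For distinct integers $k,k'\in[0,s]$ we have

$$|k(s-k)-k'(s-k')|=|k-k'|\,|s-k-k'|\le(s-1)(k-k')^2.$$

Integration and (i) give the claim.

For (iii), formula (5) gives $|\langle\sigma,\delta_y\rangle|\le\int|\sigma(H)|\,dH$. The integrand vanishes unless $H$ splits the support $X$ of $\sigma$. By the standard bounds for Gaussian maxima, these half-spaces have measure

$$\sqrt{2\pi}\;\mathbb E\max_{x\in X}g^Tx\le\sqrt{2\pi}\,L\min\{\sqrt m,\sqrt{2\log(2s)}\}\le4L\kappa.$$

The Cauchy–Schwarz inequality and (i) finish the proof. □

### 2.2 Energy and the distance to the nearest point

The following estimate is used for both the upper and the lower bound. It requires no separation between the points.

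**Lemma 2.** *Let $\alpha$ and $\beta$ be non-zero configurations of equal mass, at most $s$. Then*

$$\int\operatorname{dist}(x,\operatorname{supp}\beta)\,d\alpha(x)\le2\kappa\,Q(\alpha-\beta).$$

*Proof.* Suppose $\phi$ is a non-negative positive-definite function on $\mathbb R^m$ with $\phi(0)=1$, such that for some $c,r>0$ and $\epsilon\in[0,1/2)$,

$$\int_0^\infty\big(1-\phi(z/t)\big)\,dt=c\|z\|\ \text{ for all }z,\qquad\phi(z)\le\epsilon/s\ \text{ for }\|z\|\ge r.$$

Write $(\sigma,\tau)_t\triangleq\iint\phi((x-y)/t)\,d\sigma(x)\,d\tau(y)$. Since $\sigma\triangleq\alpha-\beta$ is neutral,

$$cQ(\sigma)=\int_0^\infty(\sigma,\sigma)_t\,dt. \tag{6}$$

Let $\alpha_t$ be the restriction of $\alpha$ to the points at distance at least $rt$ from $\operatorname{supp}\beta$, and let $A_t$ be its mass. Because $\phi\ge0$ and $\alpha_t$ is a configuration,

$$(\alpha,\alpha_t)_t\ge(\alpha_t,\alpha_t)_t\ge A_t,\qquad\text{while}\qquad(\beta,\alpha_t)_t\le\epsilon A_t.$$

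Expanding $(\sigma-\alpha_t,\sigma-\alpha_t)_t\ge0$, we obtain

$$(\sigma,\sigma)_t\ge2(\sigma,\alpha_t)_t-(\alpha_t,\alpha_t)_t\ge(1-2\epsilon)A_t.$$

Therefore, by (6),

$$\int\operatorname{dist}(x,\operatorname{supp}\beta)\,d\alpha(x)=r\int_0^\infty A_t\,dt\le\frac{cr}{1-2\epsilon}\,Q(\sigma).$$

We apply this twice. The function $\phi(z)=e^{-\|z\|^2}$ has $c=\sqrt\pi$, and admits $r=\sqrt{\log(4s)}$ with $\epsilon=1/4$. This gives the factor $2\sqrt{\pi\log(4s)}$.

For the other factor, let $\psi(x)\triangleq\max\{0,1-\|x\|^2\}$ and

$$\phi(z)\triangleq\|\psi\|_{L^2}^{-2}\int\psi(x)\psi(x+z)\,dx.$$

This function is radial, non-negative and positive-definite, and admits $r=2$ with $\epsilon=0$. In polar coordinates,

$$\frac{\|\partial_1\psi\|_{L^2}^2}{\|\psi\|_{L^2}^2}=\frac1m\cdot\frac{4/(m+2)}{8/\big(m(m+2)(m+4)\big)}=\frac{m+4}2.$$

Consequently

$$1-\phi(z)=\frac{\|\psi(\cdot+z)-\psi\|_{L^2}^2}{2\|\psi\|_{L^2}^2}\le\frac{m+4}4\|z\|^2.$$

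Thus $c\le\int_0^\infty\min\{1,(m+4)/(4t^2)\}\,dt=\sqrt{m+4}$, which gives the factor $2\sqrt{m+4}$. □

## 3 Upper bounds and the useful weights

### 3.1 The guarantee

We compare a minimiser with a random configuration that has one vertex from each cluster of an optimal balanced clustering.

**Theorem 1.** *Suppose $\gamma<1$, and let $\bar p$ be a global minimiser of (1). Then*

$$\mathrm{KM}(\bar p)\le\frac{8\kappa}{1-\gamma}\,\mathrm{BM}^*\qquad\text{and}\qquad\mathrm{BM}(\bar p)\le\frac{320\log^2s}{1-\gamma}\,\mathrm{BM}^*.$$

*Proof.* Let the centres $q_i$ and the probability measures $\mu_i$ attain $\mathrm{BM}^*$. Draw independent points $Y_i$ with laws $\mu_i$, and put $\nu'\triangleq\sum_i\delta_{Y_i}$. The measures $\delta_{Y_i}-\mu_i$ are independent with mean zero. Hence

$$V\triangleq\mathbb E\,Q(\nu'-\mu)=\sum_i\mathbb E\,Q(\delta_{Y_i}-\mu_i)=\sum_i\iint\|y-y'\|\,d\mu_i(y)\,d\mu_i(y')\le2\,\mathrm{BM}^*,$$

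by the triangle inequality through $q_i$. Since $\mathbb E\nu'=\mu$, we also have

$$D\triangleq\mathbb E\,Q(\nu-\nu')=Q(\nu-\mu)+V.$$

For every outcome, $J(\nu)\le J(\nu')$. By (3) and Lemma 1(ii), this implies

$$Q(\nu-\mu)-Q(\nu'-\mu)\le\gamma\,Q(\nu-\nu').$$

Taking expectations yields $D-2V\le\gamma D$, so that

$$D\le\frac{4\,\mathrm{BM}^*}{1-\gamma}. \tag{7}$$

Lemma 2 with $\alpha=\nu'$ and $\beta=\nu$ now gives

$$\mathrm{KM}(\bar p)=\mathbb E\int\operatorname{dist}(y,\operatorname{supp}\nu)\,d\nu'(y)\le2\kappa D,$$

and the first claim follows from (7).

For the second claim, Lemma 6 in Appendix A provides for every outcome a reordering $Z_1,\dots,Z_s$ of $Y_1,\dots,Y_s$ with $\sum_i\|p_i-Z_i\|\le80\log^2s\cdot Q(\nu-\nu')$. The laws of the $Z_i$ are probability measures with sum $\mu$. Thus $\mathrm{BM}(\bar p)\le80\log^2s\cdot D$, and (7) applies again. □

*Remark 1.* For any centres $\bar q=(q_1,\dots,q_s)$, the triangle inequality and Theorem 1 give

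$$\sum_{i=1}^s\min_k\|q_i-p_k\|\le\mathrm{BM}(\bar q)+\mathrm{KM}(\bar p)\le\Big(1+\frac{8\kappa}{1-\gamma}\Big)\mathrm{BM}(\bar q).$$

So global minimisers with $\gamma<1$ do lie near the centres of tight clusters of equal size, on average. For the values $n=90$ and $s=3$ used in [14], the interval (2) is $7.5<\lambda<22.5$.

### 3.2 Necessity of the assumptions

Data with only two distinct vertices show that neither (2) nor the balanced benchmark can be dispensed with.

**Example 1.** Let $\mu=(s-\eta)\delta_0+\eta\delta_e$, where $\|e\|=1$ and $\eta\in(0,1]$ is rational. Put $b\triangleq s-\theta(s-1)$, so that $\gamma=|b-1|$. By (4), there are no minimisers when $b<0$.

The integrand of (5) is unchanged when $H$ is replaced by its complement, so we may assume $0\notin H$. With $k=\nu(H)$ and $v=\mu(H)\in\{0,\eta\}$, we get

$$J(\nu)=2\int\big(vs+h_v(k)\big)\,dH,\qquad h_v(k)\triangleq\theta k(k-1)+(b-2v)k.$$

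A configuration that minimises $h_v(k)$ for every $H$ is a global minimiser.

i) Let $b\ge2$ and $\eta=1$. Then $h_v(k)\ge0=h_v(0)$, so $\nu=s\delta_0$ is a minimiser. It has $\mathrm{KM}=1$, although $\mathrm{BM}^*=0$.

ii) Let $b=0$ and $\eta=1$. Then $\theta>1$, so $h_1$ is least at $k=1$, and $h_0$ at $k\in\{0,1\}$. A half-space containing $e$ but not $0$ also contains $2e$. Hence $\nu=(s-1)\delta_0+\delta_{2e}$ is a minimiser, and again $\mathrm{KM}=1$ while $\mathrm{BM}^*=0$.

iii) Let $0<b<2$ and $\eta\le b/2$. Then $\nu=s\delta_0$ is a minimiser with $\mathrm{KM}=\eta$, whereas the unconstrained minimum of $\mathrm{KM}$ is zero.

Cases (i) and (ii) cover all the weights outside (2) for which minimisers can exist.

## 4 The lower bound

**Theorem 2.** *There is an absolute constant $d_0$ with the following property. If $\min\{m,\log_2s\}\ge d_0$, there is a data set in $\mathbb R^m$, with $n$ a multiple of $s$, such that for every $\lambda\ge0$ and every global minimiser $\bar p$ of (1),*

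$$\mathrm{KM}(\bar p)\ge\frac{\kappa}{720}\,\mathrm{BM}^*>0.$$

The construction uses two widely separated sets $R$ and $B$, which the energy can hardly tell apart after a smoothing of bounded radius. We put a small cluster of mass one at each point of $R$, and remove the same mass from a larger cluster around each point of $B$. The two changes nearly cancel in (1), so its minimisers have almost no reason to serve the clusters at $R$.

Throughout this section, $d$ is an integer larger than a suitable absolute constant, and $o(\cdot)$ refers to $d\to\infty$.

### 4.1 A signed code of small energy

Identify the cube $\{0,1\}^d\subset\mathbb R^d$ with $\mathbb F_2^d$, so that $\|x-y\|^2$ is the Hamming distance. Write $|v|$ for the number of ones in $v$, and $1_X$ for the counting measure on a set $X$.

Let $T$ be the Markov operator that picks a coordinate uniformly and replaces it with a fair random bit, and put $P\triangleq T^{900}$. The probability measure $P\delta_x$ is supported within Euclidean distance $30$ of $x$. Its masses are multiples of $(2d)^{-900}$. They are also at most $1/2$, since this holds for $T\delta_x$ and $T$ acts by averaging.

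**Lemma 3.** *There are disjoint sets $R,B\subset\{0,1\}^d$ with $0\in B$ and $\#R=\#B=N\ge e^{d/8}/2$, such that distinct points of $R\cup B$ are at distance at least $\sqrt d/2$, and $\tau\triangleq P(1_R-1_B)$ satisfies*

$$Q(\tau)\le10^{-5}N.$$

*Proof.* Let $C$ be a maximal subspace of $\mathbb F_2^d$ whose non-zero elements have at least $d/4$ ones. Every point of the cube is within Hamming distance $d/4$ of $C$, for otherwise it could be adjoined to $C$. By Hoeffding's inequality, a Hamming ball of this radius has at most $2^de^{-d/8}$ points. Thus $\#C\ge e^{d/8}$.

Write $\chi_v(x)\triangleq(-1)^{v^Tx}$ and $\hat\sigma(v)\triangleq\int\chi_v\,d\sigma$. On the cube, $\|x-y\|$ depends only on the sum of $x$ and $y$ in $\mathbb F_2^d$. There are therefore coefficients $c_v$ such that

$$Q(\sigma)=\sum_vc_v\,\hat\sigma(v)^2$$

for every signed measure $\sigma$ on the cube. Taking $\sigma$ with masses $\chi_v(x)$, Lemma 1(i) shows that $c_v\ge0$ for $v\ne0$.

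Next take $\sigma=\delta_0-\delta_{e_i}$, where $e_i$ is the $i$th unit vector. This gives $2=4\sum_vc_vv_i$. Summing over $i$, we find $\sum_vc_v|v|=d/2$. Call $v$ *light* if $|v|\le d/100$, and *heavy* otherwise. Then

$$\sum_{v\text{ heavy}}c_v\le50, \tag{8}$$

and the number of light vectors is at most $(100e)^{d/100}\le e^{d/16}$.

Choose $w\in\mathbb F_2^d$ uniformly at random, and let $\sigma_w\triangleq\chi_w1_C$. We have $\hat\sigma_w(v)=\#C$ if $v+w\in C^\perp$, and $\hat\sigma_w(v)=0$ otherwise. For each $v$, the first case has probability $1/\#C$. Hence $\hat\sigma_w$ vanishes on all light vectors with probability at least $1-e^{-d/16}$. Moreover $\mathbb E\,\hat\sigma_w(v)^2=\#C$. By (8) and Markov's inequality,

$$\sum_{v\text{ heavy}}c_v\,\hat\sigma_w(v)^2\le100\,\#C$$

with probability at least $1/2$. Fix a $w$ with both properties.

Let $B$ and $R$ be the subsets of $C$ on which $\chi_w$ equals $1$ and $-1$, respectively. Then $0\in B$, and $\hat\sigma_w(0)=0$ shows that both sets have $N=\#C/2$ elements. The operator $T$ multiplies the Fourier coefficient at $v$ by $1-|v|/d$. Therefore

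$$Q(\tau)\le0.99^{1800}\cdot200N\le200e^{-18}N\le10^{-5}N.\qquad\square$$

### 4.2 The data

Let $U$ be the set of cube points within Euclidean distance $30$ of $B$. The balls of radius $30$ around the points of $R\cup B$ are disjoint, and

$$N\le\#U\le N(d+1)^{900},\qquad\#U<2^d.$$

Suppose that

$$m\ge d,\qquad s>\#U,\qquad\kappa\le2\sqrt d, \tag{9}$$

and regard $\mathbb R^d$ as a subspace of $\mathbb R^m$. Put $L\triangleq\sqrt{d\,\#U}$. Since $N$ grows exponentially with $d$,

$$L\kappa\le2d(d+1)^{450}\sqrt N=o(N). \tag{10}$$

Choose a point $z$ with $\|z\|=L+N\sqrt d$, and define

$$\omega\triangleq1_U+(s-1-\#U)\delta_0,\qquad\mu\triangleq\omega+\tau+\delta_z. \tag{11}$$

The extra mass at the origin adjusts the total to $s$. The point $z$ will rule out the weights with $\theta$ far from one.

Since $P1_B\le1_U$, the measure $1_U+\tau$ is non-negative, and so is $\mu$. All its masses are multiples of $(2d)^{-900}$. It therefore represents a data set of $n=s(2d)^{900}$ vertices.

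This data set has a cheap balanced clustering, with the following clusters.

- For each $x\in R$, take $P\delta_x$, with centre $x$.
- For each $y\in U\setminus B$, let $x\in B$ be the point within distance $30$ of $y$, and put $t_y\triangleq P\delta_x(\{y\})$. Take $(1-t_y)\delta_y+t_y\delta_x$, with centre $y$.
- Take $\delta_z$ and $s-1-\#U$ copies of $\delta_0$, each at no cost.

These are $s$ probability measures with sum $\mu$. The first group costs at most $30N$. So does the second, because $\sum_yt_y\le N$. Since $\mu$ has non-integer masses, its balanced cost cannot vanish. Thus

$$0<\mathrm{BM}^*\le60N. \tag{12}$$

### 4.3 Analysis of the minimisers

Call a prototype *remote* if its norm exceeds $L$. We first show that the presence of a remote prototype nearly fixes the weight.

**Lemma 4.** *Assume (9), and let $\bar p$ be a global minimiser of (1) for the data (11) and some $\lambda\ge0$. If it has $k\ge1$ remote prototypes, then $k\le16$ and $\gamma\le3$.*

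*Proof.* Put $u_i\triangleq p_i/\|p_i\|$ for the remote prototypes, and $u_i\triangleq0$ for the others. Replace each $p_i$ by $p_i-tu_i$ in

$$J/2=\sum_i\int\|p_i-y\|\,d\mu(y)-\theta\sum_{i<j}\|p_i-p_j\|.$$

The right derivative at $t=0$ must be non-negative. We bound it from above.

Let $p_i$ be remote and $y$ a point of the cube. The angle $\vartheta$ between $p_i$ and $p_i-y$ is acute, with $\sin\vartheta\le\|y\|/L$. The derivative of $\|p_i-tu_i-y\|$ is therefore

$$-\cos\vartheta\le-1+\|y\|^2/L^2.$$

The cube carries mass $s-1$, of which at most $\#U$ lies off the origin. The integral of $\|y\|^2$ over the cube is thus at most $d\,\#U=L^2$. The point $z$ contributes at most $1$ to the derivative for each remote prototype. Altogether, the first sum has derivative at most $-k(s-3)$.

The second sum, with its factor $-\theta$, has derivative at most $\theta\sum_{i<j}\|u_i-u_j\|$. The pairs with exactly one remote member contribute $k(s-k)$ to this last sum. Over the remote indices, $\sum_{i,j}\|u_i-u_j\|^2\le2k^2$. By the Cauchy–Schwarz inequality, the remote pairs therefore contribute at most $k^2/\sqrt2\le3k^2/4$.

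It follows that

$$s-3\le\theta\,(s-k/4).$$

In particular $\theta\ge1-3/s$, which together with (4) gives $\gamma\le3$. Using (4) once more, $s-k/4\ge(s-3)(s-1)/s\ge s-4$. Hence $k\le16$. □

The remote prototypes can now be held fixed, while the others are compared with $\omega$.

**Lemma 5.** *Assume (9). For the data (11) and every $\lambda\ge0$, every global minimiser $\bar p$ of (1) satisfies $\mathrm{KM}(\bar p)\ge N\sqrt d/6$.*

*Proof.* If no prototype is remote, the point $z$ alone costs at least $N\sqrt d$. So suppose that $k\ge1$ prototypes are remote. By Lemma 4, $k\le16$ and $\gamma\le3$. As $s>N$ is large, $1/2\le\theta\le2$.

Write $\nu=\alpha+\rho$, where $\rho$ consists of the remote prototypes. Let $\omega_0$ consist of any $k-1$ of the unit masses of $\omega$, and put $\beta\triangleq\omega-\omega_0$. Both $\alpha$ and $\beta$ are configurations of mass $s-k$. Hence $\nu'\triangleq\beta+\rho$ is admissible in (1). The difference $\sigma\triangleq\nu-\nu'=\alpha-\beta$ is neutral, and is supported on at most $2s$ points of norm at most $L$.

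By (3) and minimality,

$$0\ge J(\nu)-J(\nu')=\theta Q(\sigma)-2\langle\sigma,\mu-\theta\nu'\rangle.$$

Here $\mu-\theta\nu'=\tau+\xi$, where

$$\xi\triangleq\delta_z+(1-\theta)\omega+\theta\omega_0-\theta\rho$$

has total variation at most $1+3+30+32=66$. Applying Lemma 1(i) to $\tau$ and Lemma 1(iii) to $\xi$, we obtain

$$\theta Q(\sigma)\le2\sqrt{Q(\sigma)}\,\Big(\sqrt{Q(\tau)}+66\sqrt{2L\kappa}\Big).$$

Lemma 3 and (10) then give $Q(\sigma)\le(16\cdot10^{-5}+o(1))N\le N/1000$. Since $\beta$ is supported in $U$, Lemma 2 and (9) yield

$$\int\operatorname{dist}(x,U)\,d\alpha(x)\le2\kappa\,Q(\sigma)\le N\sqrt d/250. \tag{13}$$

Say that a prototype *serves* $x\in R$ if it lies within distance $\sqrt d/5$ of $x$. By the separation in Lemma 3, no prototype serves two points. A serving prototype has norm at most $6\sqrt d/5\le L$, so it belongs to $\alpha$. Its distance from $U$ is at least

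$$\sqrt d/2-\sqrt d/5-30\ge\sqrt d/4.$$

By (13), at most $4N/250<N/50$ points of $R$ are served.

For each unserved $x\in R$, the unit mass $P\delta_x$ of the data lies at distance at least $\sqrt d/5-30$ from every prototype. Therefore

$$\mathrm{KM}(\bar p)\ge\frac{49}{50}N\Big(\frac{\sqrt d}5-30\Big)\ge\frac{N\sqrt d}6.\qquad\square$$

*Proof of Theorem 2.* Take $d\triangleq\min\{m,\lfloor\log_2s\rfloor\}$. Then $m\ge d$ and $s\ge2^d>\#U$. If $d=m$, then $\kappa^2\le d+4\le4d$. Otherwise $s<2^{d+1}$, and $\kappa^2\le\pi(d+3)\log2\le4d$. Thus (9) holds. Lemma 5 and (12) now give

$$\frac{\mathrm{KM}(\bar p)}{\mathrm{BM}^*}\ge\frac{\sqrt d}{360}\ge\frac\kappa{720}.\qquad\square$$

*Remark 2.* The same loss occurs on data for which requiring balance costs only a constant factor. Take $m\ge d$ and $s=\#U+1\le2^d$, so that (9) still holds. The $s$ points of $U\cup\{z\}$ then have mass at least $1/2$ each. The other points of $\operatorname{supp}\mu$ have mass at most $1/2$ each, and $N$ in total.

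A prototype is at distance less than $1/2$ from at most one point of $\operatorname{supp}\mu$. Any $s$ prototypes therefore leave a mass of at least $N$ at distance at least $1/2$. Consequently

$$N/2\le\min\mathrm{KM}\le\mathrm{BM}^*\le60N,$$

while every global minimiser of (1) costs at least $N\sqrt{\log_2s}/6$.

## 5 Discussion and final remarks

Theorems 1 and 2 show that the resemblance observed in [14] holds up to a constant factor in each fixed dimension, when $\lambda=n/(2s)$ and the benchmark is balanced. When the dimension is unrestricted, the worst-case factor has order exactly $\sqrt{\log s}$, and choosing the best weight for each data set does not improve this order. The case $\lambda=n/(2s)$ gives the same conclusions for unconstrained support points of empirical distributions.

We have not optimised the constants, and $d_0$ is very large. The lower bound thus limits what can be proved about the formulation in general, but does not predict poor results for a few clusters in low dimension.

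The sharp order concerns the cost $\mathrm{KM}$, in which each vertex goes to its nearest prototype. If the assignment must also be balanced, our results place the worst-case factor for $\lambda=n/(2s)$ between constant multiples of $\kappa$ and $\log^2s$. We do not know its exact order.

Finally, all our statements concern global minimisers of (1) with complete data. They do not cover the other semi-critical points that the method of [14] may reach, or Pareto-optimal points that no weight produces.

## References

[1] R. Alexander, *On the sum of distances between n points on a sphere*, Acta Mathematica Academiae Scientiarum Hungaricae, 23 (1972), pp. 443–448.

[2] ——, *Geometric methods in the study of irregularities of distribution*, Combinatorica, 10 (1990), pp. 115–136.

[3] K. Ball, *Eigenvalues of Euclidean distance matrices*, Journal of Approximation Theory, 68 (1992), pp. 74–82.

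[4] M. S. Charikar, *Similarity estimation techniques from rounding algorithms*, in ACM Symposium on Theory of Computing, 2002, pp. 380–388.

[5] M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.

[6] M. Fornasier and J.-C. Hütter, *Consistency of probability measure quantization by means of power repulsion-attraction potentials*, arXiv:1310.1120, 2013.

[7] J. Hertrich, C. Wald, F. Altekrüger, and P. Hagemann, *Generative sliced MMD flows with Riesz kernels*, in International Conference on Learning Representations, 2024.

[8] S. Khot and A. Naor, *Nonembeddability theorems via Fourier analysis*, Mathematische Annalen, 334 (2006), pp. 821–852.

[9] Z. Li, *Unconstrained support points can leave a convex support*, arXiv:2611.00514, 2026.

[10] S. Mak and V. R. Joseph, *Support points*, The Annals of Statistics, 46 (2018), pp. 2562–2592.

[11] F. J. Narcowich and J. D. Ward, *Norms of inverses and condition numbers for matrices associated with scattered data*, Journal of Approximation Theory, 64 (1991), pp. 69–94.

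[12] G. J. Székely and M. L. Rizzo, *Energy statistics: A class of statistics based on distances*, Journal of Statistical Planning and Inference, 143 (2013), pp. 1249–1272.

[13] T. Teuber, G. Steidl, P. Gwosdek, C. Schmaltz, and J. Weickert, *Dithering by differences of convex functions*, SIAM Journal on Imaging Sciences, 4 (2011), pp. 79–108.

[14] T. Valkonen and T. Kärkkäinen, *Clustering and the perturbed spatial median*, Mathematical and Computer Modelling, 52 (2010), pp. 87–106. Section numbers refer to the manuscript dated December 27, 2014.

## A Energy and perfect matchings

Here we prove the estimate used for the second claim of Theorem 1. Matching points along nested random partitions is a standard technique; see [4]. In our case, integrality lets the energy control the number of points left unmatched at each level.

**Lemma 6.** *Let $\alpha$ and $\beta$ be configurations of mass $s\ge2$. Their unit masses admit a perfect matching of total length at most $80\log^2s\cdot Q(\alpha-\beta)$.*

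*Proof.* Put $\sigma\triangleq\alpha-\beta$ and $Q\triangleq Q(\sigma)$. By Lemma 1(i) we may assume $Q>0$. Let $X$ be the union of the two supports.

Let the half-spaces that split $X$ arrive as a Poisson process, with intensity $dH$ per unit time. Denote by $\mathcal P_r$ the partition of $X$ generated by those that arrive by time $1/r$. These partitions are nested, and two points $x,y$ share a cell of $\mathcal P_r$ with probability

$$e^{-\|x-y\|/r}=\frac1{\sqrt\pi\,r}\int_0^\infty e^{-\|x-y\|^2/t^2}\,e^{-t^2/(4r^2)}\,dt.$$

Put $D_r\triangleq\sum_{C\in\mathcal P_r}|\sigma(C)|$. Each $\sigma(C)$ is an integer. Using the Gaussian kernel in (6), we therefore get

$$\mathbb E\,D_r\le\mathbb E\sum_{C\in\mathcal P_r}\sigma(C)^2=\frac1{\sqrt\pi\,r}\int_0^\infty(\sigma,\sigma)_t\,e^{-t^2/(4r^2)}\,dt\le\frac Qr. \tag{14}$$

Let $\ell\triangleq\log(8s^2)$, $M\triangleq\lceil\log_2(8s)\rceil$, and $r_j\triangleq2^jQ/s$ for $j=0,\dots,M$. Consider three events.

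i) Every two distinct $x,y\in X$ are separated by time $\ell/\|x-y\|$. There are at most $2s^2$ pairs, so this fails with probability at most $1/4$.

ii) $D_{r_M}=0$. Since $r_M\ge8Q$, by (14) this fails with probability at most $1/8$.

iii) $\sum_{j=1}^Mr_jD_{r_{j-1}}\le4MQ$. By (14) and Markov's inequality, this fails with probability at most $1/2$.

Fix an outcome in which all three hold. By (i), every cell of $\mathcal P_r$ has diameter at most $\ell r$.

For $j=0,\dots,M$ in turn, match as many of the remaining masses of $\alpha$ and $\beta$ as possible within each cell of $\mathcal P_{r_j}$. Exactly $D_{r_j}$ unit masses remain after stage $j$, so by (ii) the final matching is perfect. Stage $0$ forms at most $s$ pairs, and stage $j\ge1$ at most $D_{r_{j-1}}/2$. By (iii), the total length is at most

$$\ell sr_0+\frac\ell2\sum_{j=1}^Mr_jD_{r_{j-1}}\le\ell(1+2M)\,Q.$$

For $s\ge2$ we have $\ell\le5\log s$ and $1+2M\le16\log s$, which proves the claim. □
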